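\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\View}{\mathrm{View}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}

\title{The Bandwidth of Private Learning without an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
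\maketitle

\begin{abstract}
Function sharing hides the objective functions of $S$ agents behind masks that sum to zero. A masked objective takes as many bits to describe as the aggregate, which can be about $S$ times more than the objective itself. We prove that this cost is unavoidable once half of the agents may collude. Our lower bounds cover all finite interactive protocols with secure links, public randomness and free pairwise keys, but no trusted dealer. Coalitions are passive and computationally unbounded.

For every finite class $\F$ of objectives containing zero, the optimal upload per agent for private aggregation is $\Theta(\log|\F+\dots+\F|)$, with $S$ summands. The lower bound needs only that the protocol hides who holds which objective, up to a small statistical error. Under a requirement of the same kind, for any task defined by the aggregate, all agents but one must upload a constant fraction of the task's two-party information complexity.

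We also determine what leaks on a smaller budget. Suppose that a protocol publishes $S$ random $L$-bit inputs with average upload $kL$, where $k\ge1$. Then a random coalition of $t\ge(\frac12+\gamma)S$ agents traces an expected fraction $t/S-\gamma$ of the other agents' inputs to lists of $O_\gamma(k)$ suspects, provided $L$ is large and the error is small in terms of $\gamma$. When a constant fraction of the agents is honest, the order of the list size is optimal, and for $k=o(S)$ so is the fraction $t/S$.
\end{abstract}

\section{Introduction}

In distributed learning, each agent holds a private objective function and the network works with the sum of these functions. Gade and Vaidya \cite{GV} proposed \emph{function sharing} to protect the objectives with no loss of accuracy. Neighbors exchange random functions once, and each agent adds a combination of them to its objective so that the additions cancel over the network. The method withstands $t$ passive adversaries when the vertex connectivity exceeds $t$. Zero-sum masks also underlie dining cryptographers networks \cite{Chaum}, private averaging \cite{AKL,GKC} and secure aggregation \cite{Bonawitz}. A statistical analysis of function sharing appears in \cite{GGCV}.

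The analysis in \cite{GV} assumes that the admissible objectives form an Abelian group. Many useful classes are far from closed under addition. A sum of sparse updates is dense, and a sum of rank-one matrices can have full rank. Masking destroys this structure, so every agent sends a message as long as the aggregate. One might hope to avoid the expansion through interaction, relaying, secret sharing or randomly chosen servers. This leads to our question: \textit{how many bits must an agent send in order to hide its objective among those of the others?}

Earlier lower bounds leave this question open. Chor and Kushilevitz \cite{CK} count the messages needed for private modular addition, and Beimel, Nissim and Omri \cite{BNO} extend the count to approximate sums. Sun \cite{Sun} determines the capacity of interactive secure summation over a finite field, where the sum is no longer than one input. Data, Prabhakaran and Prabhakaran \cite{DPP} give entropy bounds for three parties. Damg{\aa}rd, Larsen and Nielsen \cite{DLN} construct functions for which security multiplies communication by the number of parties, when nothing but the function value may be revealed. We borrow their device of isolating one party and splitting the others into two halves.

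The closest result is due to Chen, \"Ozg\"ur, Cormode and Bharadwaj \cite{COCB}. In their model each user sends one masked message, using arbitrarily correlated keys, to a server that may learn only the sum. They show that every message has at least the entropy of the sum, and they match this bound for histograms over large domains. Their argument needs one observer who receives all the messages. A network with secure links has no such observer, and there the bound is false if a clear majority is honest (Example~\ref{ex:main}).

For anonymous communication, Das et al.\ \cite{DMMK} prove tradeoffs between bandwidth and latency for a restricted class of protocols. Jakobsen \cite{Jak} shows that, on a public channel without keys, a speaker who conveys information attracts suspicion. Our proofs rest on a related principle, in a setting that allows keys, hidden messages and any number of rounds.

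\subsection{Contributions}
We work with finite classes of objectives and finite protocols, as specified in Section~\ref{sec:model}.
\begin{enumerate}
\item We determine the upload needed for private aggregation, for every class and up to a constant factor (Theorems~\ref{thm:upper} and~\ref{thm:agg}). Function sharing on suitably encoded objectives is optimal when $t\ge\lfloor S/2\rfloor$, the connectivity exceeds $t$, and pairwise keys are free.
\item We give a lower bound for every learning task defined by the aggregate (Theorem~\ref{thm:task}). If $t\ge S/2$ and ownership of the objectives is hidden with small enough statistical error, then all agents but one upload a constant fraction of the information that two halves of the network must exchange. This applies even when the answer is short.
\item We give an attack on every protocol that reliably publishes sufficiently long inputs with bandwidth overhead $k$ (Theorem~\ref{thm:attack}). It needs $t\ge(\frac12+\gamma)S$ and no side information. For a fraction $t/S-\gamma$ of the good agents' inputs, it narrows the owner down to $O_\gamma(k)$ candidates.
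\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:results} contains its analysis, the lower bounds and the attack. Section~\ref{sec:apps} applies the results to specific learning problems.

\subsection{Notation}
The agents form the set $\V=\{1,\dots,S\}$, with $S\ge3$, and communicate over an undirected graph $\G$. Agent $i$ holds $f_i\in\F$. The input is $\ff=(f_1,\dots,f_S)$, its restriction to $A\subseteq\V$ is $\ff_A$, and the aggregate is $f=\sum_i f_i$. We write
\[
\Sigma_m=\{h_1+\dots+h_m : h_1,\dots,h_m\in\F\}.
\]
Logarithms have base two. Entropy, mutual information, relative entropy and the binary entropy function are denoted by $H$, $I$, $\KL$ and $h_2$.

\section{Problem Formulation}\label{sec:model}

A \emph{task} specifies a set of acceptable answers for each aggregate $f$. In \emph{aggregation} the answer is $f$ itself. In optimization it is a minimizer of $f$. Agent 1 must produce the answer.

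\begin{assumption}[Admissible Function Set]
$\F$ is a finite set of real-valued functions on a common domain. It contains the zero function, which represents an agent without data, and at least one other function.
\end{assumption}

\begin{assumption}[Protocols]
All random strings and messages have finite ranges.
\begin{enumerate}[label=(\Alph*)]
\item There is a public random string, a key for each edge that is known to its two endpoints, and a private random string for each agent. These are independent of each other and of the input.
\item There are finitely many synchronous rounds. In each round, each agent sends each neighbor a possibly empty message over a secure link. Its messages, and in the case of agent 1 its answer, are functions of its input, the random strings it knows and the messages it has received.
\end{enumerate}
\end{assumption}

The keys play the role of the initial secure exchange in \cite{GV}. We do not charge for them or limit their length. The pattern of communication may depend on inputs and on private randomness.

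\begin{definition}[Upload]
The \emph{record} of an agent lists the messages it sends, with their rounds and recipients. A protocol fixes a prefix-free code for each agent's record, which may depend on the public string. The \emph{upload} $U_i$ is the expected code length of the record of agent $i$, maximized over inputs. We put $U(C)=\sum_{i\in C}U_i$.
\end{definition}

If the public string determines the schedule and the message lengths, the upload is simply the expected number of bits sent. In general it also counts information carried by timing and by the choice of recipient.

\subsection{Adversary Model}
A coalition $\A\subseteq\V$ follows the protocol and has unlimited computing power. It is chosen independently of the execution. Its view, $\View_\A$, consists of its members' inputs, the random strings they know and the messages they receive. Agents outside $\A$ are \emph{good}.

The adversary in \cite{GV} also observes the states of all agents. Our lower bounds do not need this power, and our algorithm remains private if every message is public. For the lower bounds we take $\G$ to be complete, since a protocol on any graph is also a protocol on the complete graph.

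\subsection{Privacy Definitions}
The definition in \cite{GV} asks that the view be compatible with every input having the same aggregate. We use its distributional form.

\begin{definition}[Privacy]
A protocol is \emph{$t$-private} if, for every $\A$ with $|\A|\le t$, the law of $\View_\A$ is the same for any two inputs that agree on $\A$ and have the same aggregate.
\end{definition}

A weaker property is enough for our lower bounds.

\begin{definition}[Anonymity]
A protocol is \emph{$(t,\delta)$-anonymous} if, for every input and every $\A$ with $|\A|\le t$, exchanging the objectives of two good agents changes the law of $\View_\A$ by at most $\delta$ in total variation.
\end{definition}

Every $t$-private protocol is $(t,0)$-anonymous. An anonymous protocol may reveal all of the objectives, as long as it hides their owners.

\subsubsection*{A Motivating Example}
\begin{example}\label{ex:main}
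Let $\F=\{0,-x_1,\dots,-x_D\}$ on the probability simplex in $\mathbb{R}^D$. Each agent votes for at most one of $D$ models, and a minimizing vertex of the aggregate is a most popular model. Without privacy, $\lceil\log(D+1)\rceil$ bits per agent suffice on the complete graph. Masking all coordinates modulo $S+1$ costs about $D\log S$ bits per agent.

If $t\le(\frac12-\gamma)S$ for a fixed $\gamma>0$, the masks are wasteful. Use the public string to draw a committee of $n=O(\gamma^{-2}\log S)$ agents. Each agent secret-shares its vote among the committee. The committee sorts the votes with the protocol of \cite{BGW} and opens the sorted list to agent 1. That protocol is perfectly private against a minority of the committee and sends $\mathrm{poly}(n)$ bits per gate. By Hoeffding's inequality, a given coalition holds half of the committee with probability at most $S^{-3}$, so we obtain $(t,S^{-3})$-anonymity. A sorting circuit has $S\,\mathrm{polylog}(SD)$ gates and each agent serves with probability $n/S$, so every upload is $\mathrm{polylog}(SD)$.

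For $t\ge S/2$ we will show that uploads of $\Omega(\min\{S,D\})$ bits are necessary, even to find only the winner.
\end{example}

\section{Privacy Preserving Aggregation Algorithm}\label{sec:alg}

Algorithm~\ref{alg:fs} applies the masks of \cite{GV} in a cyclic group that is just large enough to distinguish the possible aggregates. It uses an encoding $\phi:\F\to\Z_q$ such that, for all $\ff,\ff'\in\F^S$,
\begin{equation}\label{eq:enc}
\sum_i\phi(f_i)=\sum_i\phi(f_i')\quad\Longleftrightarrow\quad\sum_i f_i=\sum_i f_i'.
\end{equation}
The forward implication gives correctness, and the reverse implication gives privacy.

\begin{algorithm}[h]
\caption{Function Sharing on Encoded Objectives}\label{alg:fs}
\begin{algorithmic}[1]
\State Each edge $\{i,j\}$ has a uniform key $R_{i,j}=-R_{j,i}\in\Z_q$.
\State Agent $i$ computes $\hat\phi_i=\phi(f_i)+\sum_j R_{j,i}$, summing over its neighbors.
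\State Along a fixed spanning tree rooted at agent 1, each agent $i\ne1$ sends its parent the sum of $\hat\phi_i$ and the messages of its children.
\State Agent 1 obtains $\sum_i\hat\phi_i=\sum_i\phi(f_i)$ and decodes $f$ by \eqref{eq:enc}.
\end{algorithmic}
\end{algorithm}

\subsection{Generating the Encoding $\phi$}
Condition \eqref{eq:enc} says that $\phi$ is a Freiman isomorphism of order $S$. We construct one by a standard kind of reduction modulo a prime (see \cite{TV}). We make no claim about the time needed to compute or invert it.

\begin{lemma}\label{lem:enc}
There are a prime $q\le|\Sigma_S|^9$ and a map $\phi$ satisfying \eqref{eq:enc}.
\end{lemma}

\begin{proof}
Let $N=|\Sigma_S|$, so that $N\ge|\F|$ and $N\ge S+1$. Represent an input by its vector of multiplicities in $\Z^\F$. Let $\mathcal K$ be the set of differences of two such vectors with equal aggregates, and choose a basis $v_1,\dots,v_d\in\mathcal K$ of its rational span. Fix one multiplicity vector $u_f$ for each $f\in\Sigma_S$.

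For $f\ne f'$, the vectors $v_1,\dots,v_d,u_f-u_{f'}$ are independent. Choose a nonzero minor of order $d+1$ of the matrix they form. By Hadamard's inequality its absolute value is at most $(2S)^{|\F|}$, so it has at most $N^2$ prime factors. Hence one of the first $N^4+N^2+1$ primes exceeds $N^2$ and divides none of the chosen minors. Call it $q$. The $n$th prime is at most $n^2$ for $n\ge2$, so $q\le N^9$.

Modulo $q$, the vectors $v_1,\dots,v_d$ are independent and their span contains no $u_f-u_{f'}$. The span does contain every $v\in\mathcal K$, because all minors of order $d+1$ of $(v_1,\dots,v_d,v)$ vanish over $\Z$. A uniformly random linear form that vanishes on this span vanishes on a given $u_f-u_{f'}$ with probability $1/q<N^{-2}$. Some such form therefore vanishes on none of them. Its coefficients define $\phi$.
\end{proof}

\section{Communication Analysis and Privacy Results}\label{sec:results}

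\subsection{Privacy Guarantees}

\begin{theorem}\label{thm:upper}
If the vertex connectivity of $\G$ exceeds $t$, then Algorithm~\ref{alg:fs} computes the aggregate without error, is $t$-private, and has $U_i\le\lceil9\log|\Sigma_S|\rceil$ for every $i$.
\end{theorem}

\begin{proof}
Correctness and the upload bound follow from Lemma~\ref{lem:enc}. For privacy we use the usual incidence matrix argument \cite{Chaum,GV}. The good agents induce a connected graph, so the keys on its edges contribute a uniformly distributed zero-sum vector to $(\hat\phi_i)_{i\notin\A}$. Given the coalition's inputs and keys, the law of $(\hat\phi_i)_{i\in\V}$ thus depends only on $\sum_i\phi(f_i)$. By \eqref{eq:enc}, this sum depends only on $f$. All messages are functions of $(\hat\phi_i)_{i\in\V}$.
\end{proof}

\subsection{Lower Bounds on the Upload}
Partition $\V$ into nonempty sets $A,B,C$. The \emph{cut transcript} $\tau$ consists of the public string and all keys and messages on the edges between $A$ and $B$. It is a function of $\View_A$, and it is also a function $\tau(W)$ of $W=\View_B$.

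If $C$ sends little, the conversation between $A$ and $B$ resembles an ordinary two-party protocol, in which information comes from the side that holds it. Anonymity, however, forces $\tau$ to look the same when the two sides exchange their inputs. The next two lemmas make this conflict quantitative.

\begin{lemma}\label{lem:script}
For any protocol and partition, there are nonnegative functions $a_\bg(\tau)$ for $\bg\in\F^A$, and $b_\bh(w)$ for $\bh\in\F^B$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $\bg$ and $\bh$, the map $w\mapsto a_\bg(\tau(w))\,b_\bh(w)$ is a probability distribution.
\item For every input $\ff$, the law $P_\ff$ of $W$ satisfies $\KL(P_\ff\,\|\,a_{\ff_A}b_{\ff_B})\le2U(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Kraft's inequality there is a distribution $\theta$ on the joint records of $C$, depending on the public string, such that the actual record $\rho$ satisfies $\E\log(1/\theta(\rho))\le U(C)$ on every input.

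Divide the random strings known to $A\cup B$ into three independent parts. The part $\omega_0$ consists of the public string and the keys between $A$ and $B$. The part $\omega_A$ consists of the other strings known to $A$, including its keys with $C$. The part $\omega_B$ is defined in the same way.

Consider a \emph{scripted execution} in which $C$ is absent. The agents of $A$ hold $\bg$ and read their messages from $C$ off a fixed record $\rho_1$. The agents of $B$ hold $\bh$ and use a fixed record $\rho_2$. We extend the message rules arbitrarily to histories that cannot otherwise occur. The probability that $B$ has view $w$ is a product
\[
a_\bg(\tau(w)\mid\rho_1)\;b_\bh(w\mid\rho_2).
\]
The first factor is the probability over $\omega_A$ that $A$, given $\omega_0$ and the incoming messages listed in $\tau(w)$, sends the outgoing messages listed there. The second factor is the probability of the values of $\omega_0,\omega_B$ listed in $w$ if $w$ agrees with $\bh$ and $\rho_2$, and is zero otherwise. Draw $\rho_1,\rho_2$ independently from $\theta$, and let $a_\bg,b_\bh$ be the averages of the two factors. This proves (i).

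Suppose that a real execution on $\ff$ produces the view $w$ and the record $\rho$. By induction on the rounds, the scripted execution with inputs $\ff_A,\ff_B$, the same $\omega_0,\omega_A,\omega_B$, and $\rho_1=\rho_2=\rho$ also produces $w$. Hence
\[
\Pr\nolimits_\ff[w,\rho]\le a_{\ff_A}(\tau(w)\mid\rho)\,b_{\ff_B}(w\mid\rho).
\]
The likelihood ratio of the real triple $(W,\rho,\rho)$ to the scripted triple $(W,\rho_1,\rho_2)$ is therefore at most $\theta(\rho)^{-2}$. Their relative entropy is at most $2U(C)$, and discarding the records proves (ii).
\end{proof}

\begin{lemma}\label{lem:swap}
Consider a $(t,\delta)$-anonymous protocol and a partition $A,B,\{i\}$ in which $|A|$ and $|B|$ both lie between $m$ and $t$. Let $X,Y$ be random elements of $\F^m$, each taking at most $M$ values, such that $(X,Y)$ and $(Y,X)$ have the same law. Give $X$ to $m$ fixed agents of $A$, give $Y$ to $m$ fixed agents of $B$, and give zero to all other agents. Then
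\[
I(X;W\mid Y)\le2U_i+1+3m\delta\log M.
\]
\end{lemma}

\begin{proof}
An exchange of objectives between $i$ and a member of $A$ changes the law of $\tau$ by at most $\delta$, since $\tau$ is a function of $\View_B$. So does an exchange between $i$ and a member of $B$, since $\tau$ is a function of $\View_A$. An exchange between a member of $A$ and a member of $B$ is a composition of three such exchanges. Thus exchanging any fixed values of $X$ and $Y$ changes the law of $\tau$ by at most $3m\delta$. It follows that the laws of $(X,\tau)$ and $(Y,\tau)$ are within $3m\delta$ in total variation.

Couple the conditional laws of $X$ and $Y$ given $\tau$ optimally. This produces a random variable $X'$ such that $(X',\tau)$ has the law of $(X,\tau)$ and $\Pr[X'\ne Y]\le3m\delta$. Consequently
\begin{equation}\label{eq:sym}
\E\log a_{X'}(\tau)=\E\log a_X(\tau),\qquad H(X'\mid Y)\le1+3m\delta\log M.
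\end{equation}
Here tuples are padded with zeros, and the inequality is Fano's. The expectations are finite because all ranges are finite and $a_X(\tau)>0$ almost surely by Lemma~\ref{lem:script}(ii).

Let $p(\bg\mid\bh)=\Pr[X'=\bg\mid Y=\bh]$. By Lemma~\ref{lem:script}(i),
\[
Q_\bh(w)=\sum_\bg p(\bg\mid\bh)\,a_\bg(\tau(w))\,b_\bh(w)
\]
is a probability distribution that depends only on $\bh$. Keeping only the term $\bg=X'$ of this sum gives
\[
I(X;W\mid Y)\le\E\log\frac{P(W\mid X,Y)}{Q_Y(W)}
\le\E\log\frac{P(W\mid X,Y)}{a_{X'}(\tau)\,b_Y(W)}+H(X'\mid Y).
\]
By \eqref{eq:sym} we may replace $a_{X'}$ with $a_X$. Lemma~\ref{lem:script}(ii) then bounds the expectation by $2U_i$.
\end{proof}

\begin{theorem}[Aggregation]\label{thm:agg}
Let $t\ge\lfloor S/2\rfloor$ and $\delta\le1/(6S)$. If a $(t,\delta)$-anonymous protocol computes the aggregate with probability at least $3/4$ on every input, then every agent $i\ne1$ has
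\[
U_i\ge\tfrac1{16}\log|\Sigma_S|-1.
\]
\end{theorem}

\begin{proof}
Split $\V\setminus\{i\}$ as evenly as possible into $A$ and $B$, with $1\in B$. Let $m=\lfloor(S-1)/2\rfloor$ and $M=|\Sigma_m|$. For each element of $\Sigma_m$ choose one tuple in $\F^m$ with that sum. Let $X$ and $Y$ be independent and uniform on the chosen tuples.

The aggregate and $Y$ determine $X$, so Fano's inequality gives $I(X;W\mid Y)\ge\frac34\log M-1$. Since $3m\delta\le\frac14$, Lemma~\ref{lem:swap} gives $U_i\ge\frac14\log M-1$. Finally, $S\le4m$ implies $|\Sigma_S|\le M^4$.
\end{proof}

A learning algorithm need not compute the aggregate. To treat an arbitrary task $\mathcal T$, consider its two-party version. Alice and Bob each hold $m$ functions from $\F$. A fixed one of them must give an acceptable answer for the sum of the $2m$ functions, with probability at least $3/4$ on every input. Let $\Pi$ denote the transcript of such a protocol, including its public coins. Following \cite{BJKS,Brav}, the \emph{information complexity} of the task is
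\[
\IC_m(\mathcal T)=\inf_{\text{protocols}}\ \max_{\mu}\ \big[I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\big],
\]
where $\mu$ ranges over the joint laws of the inputs $X,Y\in\F^m$. This definition involves no privacy requirement.

\begin{theorem}[Arbitrary Tasks]\label{thm:task}
Let $S\ge4$, $t\ge S/2$, $m=\lfloor S/2\rfloor-1$ and $\delta\le1/(S^2\log|\F|)$. Suppose that a $(t,\delta)$-anonymous protocol solves $\mathcal T$ with probability at least $3/4$ on every input. Then any two distinct agents $i,i'$ satisfy
\[
U_i+U_{i'}\ge\tfrac14\IC_m(\mathcal T)-2.
\]
In particular, all agents except possibly one upload at least $\frac18\IC_m(\mathcal T)-1$ bits.
\end{theorem}

\begin{proof}
Split $\V$ as evenly as possible into $\V_1\ni i$ and $\V_2\ni i'$. Alice simulates $\V_1$ and places her functions on $m$ agents other than $i$. Bob simulates $\V_2$ and places his functions on $m$ agents other than $i'$. The remaining agents hold zero. The public string and the keys between $\V_1$ and $\V_2$ serve as public coins. This solves the two-party task, and its transcript $\Pi$ is a function of the view of either half.

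Suppose first that $\mu$ is symmetric. Lemma~\ref{lem:swap}, applied to the partition $\V_1\setminus\{i\},\V_2,\{i\}$, gives
\[
I(X;\Pi\mid Y)\le2U_i+1+3m^2\delta\log|\F|\le2U_i+2.
\]
The partition $\V_2\setminus\{i'\},\V_1,\{i'\}$ likewise gives $I(Y;\Pi\mid X)\le2U_{i'}+2$.

For general $\mu$, draw a pair from $\mu$ and let a fair coin $\epsilon$ decide whether to exchange its components. The resulting pair $(X,Y)$ has a symmetric law, and $\Pi$ is independent of $\epsilon$ given $(X,Y)$. Hence $I(X;\Pi\mid Y)\ge I(X;\Pi\mid Y,\epsilon)$, which is at least half of the corresponding term under $\mu$. The same holds for the other term. Therefore $\IC_m(\mathcal T)\le4(U_i+U_{i'})+8$.
\end{proof}

\begin{remark}
One exception is necessary, since agent 1 sends nothing in Algorithm~\ref{alg:fs}. Example~\ref{ex:main} shows that neither theorem extends to $t\le(\frac12-\gamma)S$.
\end{remark}

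\subsection{Loss of Privacy}
A cheaper protocol might miss our definition of anonymity only narrowly. We now show that, when the inputs can be read from the output, the failure is severe.

Let $\F_1,\dots,\F_S$ be disjoint subsets of $\F$, each of size $2^L$. Draw \emph{items} $X_j\in\F_j$ independently and uniformly. Draw an independent uniform permutation $\pi$, and give $X_j$ to agent $\pi(j)$. A protocol \emph{publishes the items} if its answer is $X=(X_1,\dots,X_S)$. Agent 1 announces its answer to everyone in a last round, which is part of every view and is not charged to its upload. For example, if $\F_j$ consists of the coordinate functions in the $j$th block of $2^L$ coordinates, then announcing the aggregate publishes the items.

\begin{theorem}[Tracing the Owners]\label{thm:attack}
For every $\gamma\in(0,\frac12)$ there is a constant $c$ with the following property. Let $L\ge c$, $k\ge1$ and $(\frac12+\gamma)S\le t<S$. Suppose that a protocol publishes the items with probability at least $1-1/c$, and that $\frac1S\sum_iU_i\le kL$.

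Then a uniformly random coalition of size $t$ can compute from its view a list of at most $ck$ agents for each item, so that the expected fraction of good agents that appear on the list of their own item is at least $t/S-\gamma$.
\end{theorem}

\begin{proof}
For $\xi>0$ put
\[
\eta=h_2(12\xi)+12\xi,\qquad\zeta=6\eta/\gamma+6\xi.
\]
Choose $\xi\le1/24$ so small that $\sqrt\zeta+\xi\le\gamma$. Set $c=\xi^{-4}$, $M_0=k\xi^{-3}$ and $M_1=k\xi^{-4}$. If $S<4k/\xi$ or $t=S-1$, the coalition can list all good agents. Assume neither holds.

For a coalition $\A$, define
\[
\lambda_\A(j,u)=\Pr[\pi(j)=u\mid X,\View_\A].
\]
Call a good agent $u$ \emph{$M$-hidden from $\A$} if $\lambda_\A(\pi^{-1}(u),u)<1/M$. For item $j$, the attack lists the agents $u$ with $\lambda_\A(j,u)\ge1/M_1$, using the announced answer in place of $X$. If the conditional probability is then undefined, the list is empty. Each list has at most $ck$ entries. The answer is wrong with probability at most $\xi$. It thus suffices to show that a random good agent is $M_1$-hidden from a random coalition of size $t$ with probability at most $1-t/S+\sqrt\zeta$.

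Choose an integer $r\equiv S\pmod2$ with $\xi S/(2k)\le r\le\xi S/k$, and put $n=(S-r)/2$. Let $\mathcal P=(A,B,C)$ be a uniformly random partition with sizes $n,n,r$, independent of the execution. Then $\E\,U(C)\le\xi SL$. Let $\tau$ be its cut transcript, and let the label $\sigma_j\in\{\mathsf A,\mathsf B,\mathsf C\}$ name the part that contains $\pi(j)$.

\medskip\noindent\emph{Step 1: the cut transcript nearly determines the labels.}
Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(\mathcal P,X,\tau)$, and put
\[
T=\{j:\sigma_j\ne\mathsf B\ \text{and}\ \sigma'_j\ne\mathsf A\}.
\]
Fix for now a partition with $1\notin C$, so that $\tau$ contains the announced answer.

Take the functions of Lemma~\ref{lem:script}. Let $a_{X,\sigma}(\tau)$ be the average of $a_\bg(\tau)$ over all placements $\bg$ on $A$ of the items labeled $\mathsf A$. Let $b_{X,\sigma}(\tau)$ be the corresponding average of $\sum_{w:\tau(w)=\tau}b_\bh(w)$ for the items labeled $\mathsf B$. Given $(X,\sigma)$, the placements within the three parts are independent and uniform. By data processing and convexity of relative entropy,
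\begin{equation}\label{eq:klsigma}
\KL\big(P(\tau\mid X,\sigma)\,\big\|\,a_{X,\sigma}b_{X,\sigma}\big)\le2U(C).
\end{equation}

Let $P$ be the law of $(X,\sigma,\sigma',\tau)$, and let $\nu$ be the uniform law on labelings with class sizes $n,n,r$. By Lemma~\ref{lem:script}(i),
\[
Q(X,\sigma,\sigma',\tau)=2^{-SL}\,\nu(\sigma)\,\nu(\sigma')\,a_{X,\sigma'}(\tau)\,b_{X,\sigma}(\tau)
\]
is a probability distribution. We have
\[
\KL(P\|Q)=\E\log\frac{P(\tau\mid X,\sigma)}{a_{X,\sigma}(\tau)b_{X,\sigma}(\tau)}
+\E\log\frac{a_{X,\sigma}(\tau)}{a_{X,\sigma'}(\tau)}
+\E\log\frac{P(\sigma'\mid X,\tau)}{\nu(\sigma')}.
\]
The first term is at most $2U(C)$ by \eqref{eq:klsigma}. The second is zero, because $(X,\sigma,\tau)$ and $(X,\sigma',\tau)$ have the same law. The third is at most $S\log3$.

Neither $a_{X,\sigma'}$ nor $b_{X,\sigma}$ depends on the items indexed by $T$. Under $Q$, these items are therefore uniform given $(\sigma,\sigma',\tau)$. Let $G=L|T|$ if the announced answer equals $X$, and $G=0$ otherwise. Then $\E_Q2^G\le2$. The variational inequality $\E_PG\le\KL(P\|Q)+\log\E_Q2^G$ gives
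\[
\E_PG\le2U(C)+S\log3+1\le2U(C)+2S.
\]

Now average over the partition. Use $|T|\le S$ when $1\in C$ or the answer is wrong; each of these events has probability at most $\xi$. We obtain
\[
\E|T|\le2\xi S+2S/L+2\xi S\le6\xi S.
\]
If $\sigma_j\ne\sigma'_j$, then $j$ lies in $T$ or in the set defined like $T$ with $\sigma$ and $\sigma'$ exchanged. The two labelings thus differ in at most $12\xi S$ places on average. Fano's inequality in each coordinate and the concavity of $h_2$ give
\begin{equation}\label{eq:lowent}
H(\sigma\mid\mathcal P,X,\tau)=H(\sigma\mid\mathcal P,X,\tau,\sigma')\le\sum_jH(\sigma_j\mid\sigma'_j)\le\eta S.
\end{equation}

\medskip\noindent\emph{Step 2: a sample of labels predicts one more label.}
We use the conditioning argument known as pinning or correlation rounding \cite{Mont,RT}. Let $Z$ be a uniform set of $s=\lfloor\gamma S/2\rfloor$ agents and let $o$ be a uniform agent outside $Z$, independent of the partition and the execution. Put $J=\pi^{-1}(Z)$ and $j=\pi^{-1}(o)$. The pair $(J,j)$ is also uniform and independent of the partition and the execution.

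Expand the left side of \eqref{eq:lowent} by the chain rule in a random order. The expected terms are nonincreasing, so
\[
H(\sigma_j\mid\mathcal P,X,\tau,J,\sigma_J,j)\le\frac{\eta S}{s+1}\le\frac{2\eta}{\gamma}.
\]
The most likely value of a random variable is wrong with probability at most its entropy. Let $\psi$ be the most likely value of $\sigma_j$ given these data, changed to $\mathsf A$ if it is $\mathsf C$. Since $\Pr[o\in A]=\Pr[o\in B]\ge1/3$,
\begin{equation}\label{eq:pred}
\Pr[\psi=\mathsf B\mid o\in A]+\Pr[\psi=\mathsf A\mid o\in B]\le6\eta/\gamma.
\end{equation}
Given $\mathcal P,Z,X$ and $j$, each of the coalitions $A\cup Z$ and $B\cup Z$ can compute $\psi$ from its view.

\medskip\noindent\emph{Step 3: an agent of $C$ cannot hide from both sides.}
Let $\mathcal D=(B,Z,j,X,\View_{B\cup Z})$. It determines whether $o\in B$, and we condition on $o\notin B$. Given the execution and $Z$, the index $j$ is uniform outside $J$, and the view determines $J$. Hence the law of $o$ given $\mathcal D$ is $\lambda=\lambda_{B\cup Z}(j,\cdot)$.

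Given $(\mathcal D,o)$, the set $C$ is a uniform $r$-subset of $\V\setminus B$. It contains each agent outside $B$ with probability $p=r/(n+r)$, where $\xi/(2k)\le p\le1/2$. The predictor $\psi$ is a function of $(\mathcal D,C)$. For the event $\mathcal E=\{\psi=\mathsf B,\ \lambda(o)<1/M_0\}$, it follows that
\[
\Pr[\mathcal E\mid o\in C]-\Pr[\mathcal E\mid o\in A]
=\E\Bigg[\one_{\psi=\mathsf B}\sum_{u:\,\lambda(u)<1/M_0}\lambda(u)\,\frac{\one_{u\in C}-p}{p(1-p)}\ \Bigg|\ o\notin B\Bigg].
\]
Given $\mathcal D$, the sum has mean zero. The indicators $\one_{u\in C}$ are negatively correlated, so its variance is at most $1/(M_0\,p(1-p))\le4\xi^2$. By the Cauchy--Schwarz inequality,
\[
\Pr[\psi=\mathsf B,\ o\text{ is $M_0$-hidden from }B\cup Z\mid o\in C]\le\Pr[\psi=\mathsf B\mid o\in A]+2\xi.
\]
The same inequality holds with the two sides exchanged. Add the two and use \eqref{eq:pred}:
\begin{equation}\label{eq:both}
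\Pr[o\text{ is $M_0$-hidden from both }A\cup Z\text{ and }B\cup Z\mid o\in C]\le6\eta/\gamma+4\xi.
\end{equation}

\medskip\noindent\emph{Step 4: passing to coalitions of size $t$.}
Condition on $o\in C$ from now on. Put $\ell=S-t-1$, and note that $n-s\ge(\frac12-\gamma)S>\ell$. Choose uniform $\ell$-subsets $H_1\subseteq A\setminus Z$ and $H_2\subseteq B\setminus Z$. The coalitions
\[
\A_1=\V\setminus(H_1\cup\{o\})\supseteq B\cup Z,\qquad\A_2=\V\setminus(H_2\cup\{o\})\supseteq A\cup Z
\]
have size $t$. These sets and $o$ are independent of the execution, and their joint law is invariant under permutations of the agents.

In particular, given $(B,Z,\A_1)$, the agent $o$ is uniform outside $\A_1$. Given also $(j,X,\View_{\A_1})$, its law is therefore $\lambda_{\A_1}(j,\cdot)$. These data determine the at most $M_0$ agents $u$ with $\lambda_{B\cup Z}(j,u)\ge1/M_0$. The probability that $o$ is one of them and is $M_1$-hidden from $\A_1$ is at most $M_0/M_1=\xi$. The same holds for $A\cup Z$ and $\A_2$. Together with \eqref{eq:both}, this gives
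\begin{equation}\label{eq:zeta}
\Pr[o\text{ is $M_1$-hidden from both }\A_1\text{ and }\A_2]\le\zeta.
\end{equation}

Fix the execution and $o$, and put $N=S-1$. By symmetry, $(H_1,H_2)$ is a uniform pair of disjoint $\ell$-subsets of $\V\setminus\{o\}$, that is, a uniform edge of a Kneser graph. The least eigenvalue of its normalized adjacency matrix is $-\ell/(N-\ell)$ \cite{Lov}. Let $\alpha$ be the fraction of $\ell$-sets $H_1$ for which $o$ is $M_1$-hidden from $\A_1$. The conditional probability of the event in \eqref{eq:zeta} is at least
\[
\alpha^2-\frac{\ell}{N-\ell}\,\alpha(1-\alpha)=\frac{N}{N-\ell}\,\alpha\Big(\alpha-\frac{\ell}{N}\Big).
\]
This probability is therefore at least $(\max\{\alpha-\ell/N,0\})^2$. By \eqref{eq:zeta},
\[
\E\alpha\le\frac{\ell}{N}+\sqrt\zeta\le1-\frac tS+\sqrt\zeta.
\]
Since $\A_1$ is a uniform coalition of size $t$ and $o$ is a uniform agent outside it, this is the required bound.
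\end{proof}

\begin{remark}[Sharpness]
Let $L\ge\log S$, so that an item takes $O(L)$ bits to name. Consider any attack with lists of size $M$.
\begin{itemize}
\item \emph{The list size.} Let $k\ge3$ divide $S$, and split the agents into groups of size $k$, as in $k$-anonymous transmission \cite{ABH}. Each group runs Algorithm~\ref{alg:fs} on a clique, using the indicator vectors of its items, and forwards its set of items to agent 1. The upload is $O(kL)$. Given the view, the good agents' items are uniformly permuted within each group. In expectation, the attack catches at most $M$ agents per group, hence at most a fraction $MS/(k(S-t))$ of the good agents. A constant success rate needs $M=\Omega(k)$ when $S-t=\Omega(S)$.
\item \emph{The fraction.} Let everyone send its item to agent 1, at upload $O(L)$. A random coalition contains agent 1 with probability $t/S$. Otherwise it learns nothing about the owners of the good agents' items. The attack catches an expected fraction of at most $t/S+M/(S-t)$.
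\end{itemize}
Thus, when $k=o(S-t)$, no protocol protects appreciably more agents against a random majority than one that trusts a single agent to shuffle the inputs.
\end{remark}

\section{Applications}\label{sec:apps}

Throughout this section $t\ge S/2$, and protocols are anonymous with $\delta$ as small as Theorem~\ref{thm:agg} or~\ref{thm:task} requires. Each lower bound applies to all agents except possibly one. The upper bounds come from Theorem~\ref{thm:upper} and need connectivity above $t$.

\begin{example}[Sparse and Low-Rank Updates]
Identify a linear objective with its coefficients. Let $\F$ consist of the vectors in $\{0,1\}^D$ with at most $s$ ones. Then $\Sigma_S$ contains every binary vector supported on the first $\min\{D,Ss\}$ coordinates. Aggregation needs uploads of $\Omega(\min\{D,Ss\})$ bits, although an input has only $O(s\log D)$ bits.

If $\F$ consists of the matrices $uv^{\mathsf T}$ with $u,v\in\{0,1\}^D$, then $\Sigma_S$ contains every binary matrix supported on the first $\min\{D,S\}$ rows. Aggregation needs $\Omega(D\min\{D,S\})$ bits, although an input has only $2D$ bits.
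\end{example}

\begin{example}[Anonymous Messages]
Take $D=2^L$ in Example~\ref{ex:main}, with $L\ge2\log S$. The aggregate is a multiset of $L$-bit messages, and $\log|\Sigma_S|=\log\binom{D+S}{S}=\Theta(SL)$. The optimal upload is $\Theta(SL)$. The factor-$S$ overhead of dining cryptographers networks is therefore necessary.
\end{example}

\begin{example}[Selecting a Model]
In Example~\ref{ex:main}, ask only for a minimizing vertex. Let $n=\min\{D,\lfloor S/2\rfloor-1\}$. Suppose that Alice and Bob each hold a subset of $\{1,\dots,n\}$ and cast one vote for each of its elements. If the sets intersect, every winner lies in the intersection. Checking the answer with $O(\log n)$ further bits thus decides set disjointness.

Every protocol for disjointness with error at most $1/4$ on all inputs has information cost $\Omega(n)$ under some input distribution \cite{BJKS,Brav}. Theorem~\ref{thm:task} gives uploads of $\Omega(\min\{S,D\})$ bits. Algorithm~\ref{alg:fs} matches this up to a factor $O(\log(S+D))$. For $S=D$, the upload is exponential in the length of an agent's input and of the answer.
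\end{example}

\begin{example}[Exact Least Squares]
Each agent holds one loss $(\langle a,x\rangle-b)^2$ on $\mathbb{R}^D$, where $b$ and the entries of $a$ lie in $\{-2,\dots,2\}$. The task is to find an exact minimizer. Let $D=2d$ and $S\ge2D+2$.

Give zero to the party that answers. Give the other party the losses of the equations
\[
x_1=1,\qquad x_{l+1}=2x_l\quad(l<d),\qquad x_{d+l}=\sum_{l'\le d}E_{ll'}x_{l'}\quad(l\le d),
\]
where $E$ is a uniform binary $d\times d$ matrix. The unique minimizer determines $E$, so the information complexity is at least $\frac34d^2-1$ by Fano's inequality. Uploads of $\Omega(D^2)$ bits are necessary and $O(D^2\log S)$ bits suffice. Without privacy, $O(D)$ bits per agent suffice on the complete graph.
\end{example}

\section{Conclusion}
Function sharing makes each agent pay for the set of possible aggregates, however short its own objective is. We have shown that, without an honest majority, every anonymous aggregation protocol pays the same price up to a constant factor. For other learning tasks, all agents but one pay at least a constant fraction of the two-party information complexity, although we do not claim that this bound is tight for every task. A protocol that publishes its inputs with overhead $k$ lets a random clear majority of $t$ agents narrow about a fraction $t/S$ of the other owners down to $O(k)$ candidates. These results concern finite protocols with pairwise keys and unbounded passive adversaries. They do not restrict protocols that rely on a trusted dealer or on computational assumptions.

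\end{document}
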